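\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Narrow DNFs cannot be compressed from above}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DNF is an \textbf{upper approximator} of a Boolean function $f$ if it accepts every input that $f$ accepts, and only a small fraction of the cube besides. Lower approximators are defined symmetrically. For constant error, every DNF of width $w$ is known to have a lower approximator with $2^{O(w)}$ terms, but the best known upper approximators have $w^{O(w)}$ terms. Lovett, Solomon and Zhang conjectured that $2^{O(w)}$ terms suffice from above as well. They also conjectured that $(\log w)^{O(w)}$ terms suffice when both DNFs are monotone.

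We refute both conjectures. First, we construct a monotone DNF of width $w$ all of whose upper approximators have $2^{\Omega(w\log\log w/\log\log\log w)}$ terms, even if they use negations and have unbounded width. Second, we construct one whose monotone upper approximators have $w^{\Omega(w)}$ terms. The second bound shows that the sparsification theorem of Gopalan, Meka and Reingold is optimal for monotone approximators. Both bounds hold for every constant error below $1$.
\end{abstract}

\section{Introduction}

\subsection{Approximating a DNF from one side}

Many algorithms replace a complicated function by a simple one that errs in only one direction. Monotone functions are a good example. Blais, H{\aa}stad, Servedio and Tan \cite{BHST} showed that every monotone Boolean function is close to a function \emph{below} it whose minterms lie on a few levels of the cube. Rubinfeld and Vasilyan \cite{RV} used this lemma to estimate the support size of a monotone distribution. They also proved an analogue for probability distributions, again with an approximation from below, and used it to learn monotone distributions. We ask whether approximation from \emph{above} can be as economical as approximation from below.

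Write $\mu(f)$ for the fraction of inputs that $f$ accepts. The \textbf{size} of a DNF is its number of terms. A DNF has \textbf{width} $w$ if each term has at most $w$ literals, and it is \textbf{monotone} if it has no negations.

\begin{definition}
A DNF $g$ is an \textbf{upper $\epsilon$-approximator} of $f$ if $g\ge f$ everywhere and $\mu(g)\le\mu(f)+\epsilon$. It is a \textbf{lower $\epsilon$-approximator} if $g\le f$ everywhere and $\mu(g)\ge\mu(f)-\epsilon$.
\end{definition}

When size is measured against the number $N$ of variables, the two sides look alike. Every monotone function has a lower approximator of size $2^{N-\Omega_\epsilon(\sqrt N)}$ \cite{BHST}, and it has an upper approximator of that size too.\footnote{Fix each variable to $1$ independently with probability $\epsilon/(4\sqrt N)$. With high probability this removes $\Omega(\epsilon\sqrt N)$ variables. By Pinsker's inequality it raises $\mu(f)$ by at most $\epsilon/4$ on average.} The finer question, known as \emph{DNF compression} or \emph{sparsification}, measures size against the width of $f$.

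Gopalan, Meka and Reingold \cite{GMR} proved that every DNF of width $w$ has both lower and upper $\epsilon$-approximators of width $w$ and size
\begin{equation}\label{eq:gmr}
\big(w\log(1/\epsilon)\big)^{O(w)}.
\end{equation}
Their applications to pseudorandomness and deterministic counting use both sides: a distribution that fools the two approximators also fools the function between them. The lower side is now well understood. Lovett and Zhang \cite{LZ} reduced the size of lower approximators to $(1/\epsilon)^{O(w)}$, and Lovett, Wu and Zhang \cite{LWZ} obtained the optimal bound $(2+\frac1w\log\frac1\epsilon)^{O(w)}$. On the upper side, to our knowledge, $w^{O(w)}$ is still the best bound for constant $\epsilon$. Lovett, Solomon and Zhang proposed that the two sides behave the same way.

\begin{conjecture}[\cite{LSZ}]\label{conj:general}
Every DNF of width $w$ has an upper $\epsilon$-approximator of width $w$ and size $(1/\epsilon)^{O(w)}$.
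\end{conjecture}

We show that this is false, and that it remains false without the restriction on the width of the approximator.

\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
Fix $0<\epsilon<1$ and an integer $C\ge1$. For all sufficiently large $w$, each of the following holds for some monotone DNF $f$ of width $w$ on at most $4^w$ variables.
\begin{enumerate}
\item Every upper $\epsilon$-approximator of $f$ has size $2^{\Omega_\epsilon(w\log\log w/\log\log\log w)}$.
\item Every upper $\epsilon$-approximator of $f$ of width $Cw$ has size $(\log w)^{\Omega_{\epsilon,C}(w)}$.
\end{enumerate}
\end{restatable}

In particular, a DNF of width $O(\log N)$ on $N$ variables need not have an upper approximator of polynomial size, even with error $0.99$. By \cite{LWZ} it always has a lower approximator of polynomial size with error $1/N$.

\subsection{Monotone upper approximators}

A monotone DNF is a family of sets. To approximate it from above by a monotone DNF is to find a short list of sets, one inside each member of the family. The proof of \eqref{eq:gmr} does this by repeatedly replacing a robust sunflower \cite{Ros} by its core, so it produces a monotone approximator whenever $f$ is monotone.

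Monotone approximators cannot always have size $2^{O(w)}$, because an AND of $w$ disjoint ORs of $\log w$ variables requires $(\log w)^{\Omega(w)}$ terms. The second conjecture of Lovett, Solomon and Zhang says that this is the worst case.

\begin{conjecture}[\cite{LSZ}]\label{conj:monotone}
Every monotone DNF of width $w$ has a monotone upper $\epsilon$-approximator of width $w$ and size $((\log w)/\epsilon)^{O(w)}$.
\end{conjecture}

They showed that Conjecture~\ref{conj:monotone} would improve the Erd\H{o}s--Rado sunflower bound from $w^{O(w)}$ to $(\log w)^{O(w)}$. Alweiss, Lovett, Wu and Zhang \cite{ALWZ} later proved that consequence by another route. We show that no such improvement is possible for compression.

\begin{restatable}{theorem}{thmMonotone}\label{thm:monotone}
There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $w$ there is a monotone DNF $f$ of width $w$ on at most $4^w$ variables such that $\mu(f)=o(1)$, while every monotone DNF $g\ge f$ of size at most $w^{c_0w}$ has $\mu(g)=1-o(1)$.
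\end{restatable}

It follows that \eqref{eq:gmr} is optimal for monotone upper approximators for every $\epsilon\le1/2$, up to the constant in the exponent (Claim~\ref{claim:tight} in the Preliminaries). For approximators with negations, a gap remains between Theorem~\ref{thm:general} and \eqref{eq:gmr}. Earlier separations between monotone and non-monotone approximators appear in \cite{BHST}.

\subsection{Technical overview}

Both proofs start from an idea that O'Donnell and Wimmer \cite{OW} applied to an AND of disjoint ORs. Suppose a term of $f$ picks one element from each of many disjoint parts. A small DNF above $f$ cannot list all the choices, so the term that it uses must ignore most parts. That term remains satisfied when an ignored part is emptied. To conclude, we need the resulting input to be a \emph{typical} zero of $f$. Each theorem faces its own obstacle at this step.

\subsubsection{Arbitrary approximators (Theorem~\ref{thm:general})}

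The inputs that are hard to cover have nearly empty parts. A term can detect this by testing for a few zeros. It then accepts almost no typical inputs and costs almost no error.

We defeat such tests by letting the location of a part depend on other choices made by the term of $f$. A typical input allows many such choices, so it can pass the tests by moving the parts. Occasionally all the choices that locate some part are forced and that part is empty, which makes the input a zero of $f$.

The approximator could now test that the locating choices are forced, so these must be protected as well. This leads to three layers. In the top layer we replace variables by long ANDs, which makes tests for zeros useless. The top layer has enough freedom to protect a middle layer with shorter ANDs. The middle layer has enough freedom to protect a bottom layer with very short ANDs, and the bottom layer gives the lower bound.

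The analysis rests on Lemma~\ref{lemma:main}, which bounds the number of minimal ways to repair an input so that a narrow DNF accepts it. It implies that if most inputs have a well-spread distribution of repairs, then most inputs are already accepted. The lemma extends the standard bound on the average sensitivity of a narrow DNF \cite{Bop}. It is related to the encoding arguments of \cite{ALWZ,PP}, and our use of spread distributions follows \cite{ALWZ}.

\subsubsection{Monotone approximators (Theorem~\ref{thm:monotone})}

For a bound of $w^{\Omega(w)}$ the parts must have size $k=w^{\Omega(1)}$. A fixed part of this size is empty with probability $2^{-k}$, which is far too small. However, a list of $2k$ variables has exactly $k$ zeros with probability about $k^{-1/2}$. We therefore let a part be the set of zeros of such a list, and put the $k$ ones of the list into the term.

Doing this separately for each part would cost too much width. Instead, we arrange $\ell^2$ lists that share the same $k$ ones and are otherwise disjoint. The lists are indexed by a row and a column, so $2\ell$ addresses locate all of them. As in the monotone addressing function \cite{Weg}, an address is a subset of a block of variables, and it is unique when the block has exactly the right weight.

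\section{Preliminaries}

Logarithms are in base $2$, and $\ln$ is the natural logarithm. We identify an input with its set of ones, and a monotone term with its set of variables. For $x\in\{0,1\}^N$ we write $\mu(x)=2^{-N}$.

\begin{definition}
A random experiment, which may abort, produces an input with \textbf{density at most $D$} if it produces each $x$ with probability at most $D\mu(x)$.
\end{definition}

We use two standard facts.

\begin{fact}[Chernoff bounds]\label{fact:chernoff}
Let $X$ be a sum of independent indicators with mean $m$. For $r>0$ and $0<\eta<1$,
\[
\Pr[X\le m/2]\le e^{-m/8},\qquad \Pr[X\ge r]\le(em/r)^r,\qquad \Pr[|X-m|\ge\eta m]\le2e^{-\eta^2m/3}.
\]
\end{fact}

\begin{fact}[Harris inequality]\label{fact:harris}
A non-decreasing function and a non-increasing function of finitely many independent, finitely supported real random variables have non-positive covariance.
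\end{fact}

The optimality statement in the introduction is the following.

\begin{claim}\label{claim:tight}
Given Theorem~\ref{thm:monotone}, for all sufficiently large $w$ and all $0<\epsilon\le1/2$ there is a monotone DNF of width $w$ whose monotone upper $\epsilon$-approximators have size $(w\log(1/\epsilon))^{\Omega(w)}$.
\end{claim}
\begin{proof}
If $\log(1/\epsilon)\le2w$, use Theorem~\ref{thm:monotone}. Otherwise put $k=\lfloor\frac12\log(1/\epsilon)\rfloor\ge w$, and let $f$ be an AND of $w$ disjoint ORs of $k$ variables. A monotone DNF $g\ge f$ with fewer than $k^w$ terms has a term that is a proper subset of a minterm of $f$. This term misses one of the ORs, so $\mu(g)-\mu(f)\ge2^{-(w-1)-k}>\epsilon$. Finally, $k^w\ge(wk)^{w/2}$.
\end{proof}

\section{A lower bound for arbitrary upper approximators}

This section is devoted to the first theorem, which we recall.

\thmGeneral*

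\begin{proof}
Let $n$ be a large integer. All asymptotic notation in this section refers to $n\to\infty$. Put
\[
\lambda=\lceil(\log n)^{1/10}\rceil,\qquad t=\lambda^8,\qquad c_1=2^{\lambda^3},\qquad c_2=\lambda,\qquad b'=\lceil30\log\lambda\rceil.
\]
Let $b$ be an integer with $4\le2^b\le\lambda$, to be chosen at the end, and put $W=\lfloor2^bn/3000\rfloor$.

\paragraph{Nodes and tables.}
The variables are partitioned into \textbf{atoms}. An atom is \textbf{on} if all its variables equal $1$, and \textbf{off} otherwise. The atoms are partitioned into \textbf{tables} and numbered within each table. A table is \textbf{empty} if all its atoms are off. Each table belongs to a \textbf{node}, and each node has a set of possible \textbf{values}:
\begin{center}
\renewcommand{\arraystretch}{1.3}\small
\begin{tabular}{l|c|c|c|l}
kind of node & number of nodes & atom size & atoms per table & a value is\\\hline
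selector of type $i\in\{1,2\}$ & $t\lfloor n/(2\lambda^{10}c_it)\rfloor$ & $2\lambda^{10}$ & $c_i2^{2\lambda^{10}-1}$ & a set of $c_i$ atom numbers\\
middle & $\lambda\lfloor n/(\lambda b')\rfloor$ & $b'$ & $\lambda2^{b'}$ & one atom number\\
bottom & $n$ & $b$ & $\lambda2^b$ & one atom number
\end{tabular}
\end{center}
Middle and bottom nodes, and their tables, are called \textbf{inner}. Each inner node has $t$ selectors of each type as \textbf{parents}. Each bottom node also has $\lambda$ middle nodes as parents. Selectors have no parents. Put
\[
J_i=\lfloor n/(\lambda^{21}c_i)\rfloor\quad(i=1,2),\qquad J_3=\lfloor n/(12\lambda b')\rfloor.
\]
Subsection~\ref{app:graphs} of Appendix A shows that the parents can be chosen so that:
\begin{itemize}
\item[(G1)] For $i=1,2$, any $j\le J_i$ inner nodes together have at least $(1-\lambda^{-2})tj$ parents of type $i$.
\item[(G2)] Any $j\le J_3$ bottom nodes together have at least $\lambda j/2$ middle parents.
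\item[(G3)] No node has more than $c_1^2$ children.
\end{itemize}
A node has one table for every way of assigning values to its parents. In particular, a selector has a single table.

\paragraph{The function.}
Assign a value to every node. The values of a node's parents determine its \textbf{active} table, and its own value names its \textbf{chosen} atoms in that table. The assignment is \textbf{valid} for an input if all chosen atoms are on. Let $h$ accept the inputs that have a valid assignment. Then $h$ is a monotone DNF with one term per assignment. Its width is $(b+3)n$, since the two types of selectors and the middle nodes each contribute at most $n$. Hence $\mu(h)\ge2^{-(b+3)n}$.

Let $f$ be the OR of $M=\lfloor n^{-1/3}/\mu(h)\rfloor$ copies of $h$ on disjoint sets of variables. Claim~\ref{claim:density} will show that $M\to\infty$. Clearly $\mu(f)\le n^{-1/3}$. The heart of the proof is the next claim, which we prove in Subsection~\ref{sec:proofmain}.

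\begin{claim}\label{claim:main}
Fix $0<\gamma<1$. Let $g\ge f$ be a DNF of size at most $\lambda^{\gamma n/2}$. If $g$ has width $W$, or if $2^b\ge\log^2\lambda$, then $\mu(g)\ge1-\gamma-o(1)$.
\end{claim}

Take $\gamma=(1-\epsilon)/2$. Then no DNF as in the claim is an upper $\epsilon$-approximator of $f$.

For part (1), take $b=\lceil2\log\log\lambda\rceil$ and the largest $n$ with $(b+3)n\le w$. Then $n=\Theta(w/\log\log\log w)$ and $\log\lambda=\Theta(\log\log w)$.

For part (2), take a constant $b$ with $2^b\ge6000C(b+3)$, and let $n=\lfloor w/(b+3)\rfloor$. Then $W\ge Cw$ and $n=\Omega_C(w)$.

In both cases $h$ has $2^{n^{o(1)}}$ variables and $M\le2^w$, so $f$ has at most $4^w$ variables.
\end{proof}

\subsection{Main lemma}

A \textbf{seed} $\phi$ consists of independent random choices. For each atom it gives a uniformly random string other than the all-ones string. For each inner table it gives a uniformly random atom of the table. Given an input $y$ and a seed, there are two kinds of \textbf{moves}.
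\begin{itemize}
\item The \textbf{off-move} at an atom is legal if the atom is on in $y$. It overwrites the atom with the string given by the seed. If the atom has size $\beta$, the move has weight $1/(2^\beta-1)$.
\item The \textbf{on-move} at an inner table is legal if the table is empty in $y$. It overwrites the atom given by the seed with ones. If the table has $q$ atoms of size $\beta$, the move has weight $(2^\beta-1)/q$, which is at most $1/\lambda$.
\end{itemize}
For a set $S$ of moves, let $\theta(S)$ be the product of their weights. We call $S$ legal if all its moves are. Legal moves change distinct atoms, and we write $y^S$ for the result of applying them.

A legal set $S$ is a \textbf{repair} for a DNF $g$ if $g(y^S)=1$. Let $\mathcal R_g(y,\phi)$ be the family of inclusion-minimal repairs. If $g(y)=1$, this family is $\{\emptyset\}$. A term \textbf{meets} an atom or a table if it contains a literal on one of its variables. Let $\mathcal M(Q)$ be the set of moves at the atoms and tables that the term $Q$ meets.

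\begin{lemma}[Main Lemma]\label{lemma:main}
Let $y$ be a uniform input and let $\phi$ be an independent seed.
\begin{enumerate}
\item For every set $S$ of moves and every input $x$, $\;\Pr[S\text{ is legal and }y^S=x]\le\theta(S)\mu(x)$.
\item For every DNF $g$ and every non-negative function $\omega$ on sets of moves,
\[
\E\sum_{S\in\mathcal R_g(y,\phi)}\omega(S)\;\le\;\mu(g)\cdot\max_{Q\text{ a term of }g}\ \sum_{S\subseteq\mathcal M(Q)}\omega(S)\theta(S).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $S$ has an on-move and an off-move in the same table, it is never legal. Otherwise the event is an intersection of independent events: one for each move, and one saying that $y$ agrees with $x$ on the remaining variables.

For an off-move, the atom must be on in $y$, and the seed must give the string that $x$ has there. This has probability at most $2^{-\beta}/(2^\beta-1)$.

For an on-move, $x$ must have exactly one atom on in the table, and the seed must give that atom. On the table, $y$ must be one of the $2^\beta-1$ strings obtained from $x$ by turning that atom off. This has probability at most $2^{-q\beta}(2^\beta-1)/q$. Multiplying these bounds proves (1).

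(2) For $x$ accepted by $g$, let $Q_x$ be the first term that $x$ satisfies. Suppose $S$ is a minimal repair with $y^S=x$. Then $S\subseteq\mathcal M(Q_x)$, because omitting a move outside $\mathcal M(Q_x)$ leaves $Q_x$ satisfied. By (1), the expectation is therefore at most
\[
\sum_{x:\,g(x)=1}\mu(x)\sum_{S\subseteq\mathcal M(Q_x)}\omega(S)\theta(S).\qedhere
\]
\end{proof}

\subsection{A nearly uniform input with many repairs}

We first record some properties of a uniformly random table. A selector of type $i$ is \textbf{tight} if exactly $c_i$ of its atoms are on, \textbf{loose} if more are on, and \textbf{feasible} in either case. Suppose its table has $q$ atoms of size $\beta$. The probabilities that $j+1$ atoms and that $j$ atoms are on have ratio
\[
\frac{q-j}{(j+1)(2^\beta-1)}.
\]
This is at most $1/2$ for $j\ge c_i$, and it equals $1/2-o(1)$ for $j=c_i$. Therefore
\begin{equation}\label{eq:tight}
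1/2\le\Pr[\text{tight}\mid\text{feasible}]\le3/4.
\end{equation}
An inner table has $\lambda$ atoms on in expectation. It is empty with probability at least $e^{-2\lambda}$, and it has exactly one atom on with probability at least $e^{-2\lambda}$. We call it \textbf{poor} if fewer than $\lambda/2$ atoms are on. This has probability at most $e^{-\lambda/8}$.

Next we set aside the nodes whose tables cannot be moved freely. For an input of $h$ in which all selectors are feasible, define a set $Z$ of nodes as follows.
\begin{itemize}
\item Let $Z_0$ be the set of inner nodes that have fewer than $t/8$ loose parents of some type. Initially $Z$ consists of $Z_0$ and all its ancestors.
\item Suppose an inner node outside $Z$ has, for some type, fewer than $t/16$ loose parents outside $Z$. Add the first such node and its ancestors to $Z$. Repeat until there is no such node.
\end{itemize}
The set $Z$ is closed under taking parents, and it depends only on the tables of the selectors.

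\begin{figure}[ht]
\caption{}\label{fig:experiment}
\textbf{The experiment in one copy of $h$.}

\dotfill
\begin{enumerate}
\item Draw $z$ uniformly from $h^{-1}(1)$ and compute $Z$. Let $y$ agree with $z$ on the tables of all selectors and on all tables of nodes in $Z$. Fill the rest of $y$ with fresh uniform bits.
\item Give the nodes of $Z$ the first assignment whose chosen atoms are all on in $y$. One exists because $h(z)=1$.
\item Pick a uniformly random bottom node $a$, and let $A$ consist of $a$ and its ancestors. Draw two independent seeds $\psi$ and $\phi$. Nodes in $A$ use $\psi$, and all other nodes use $\phi$.
\item Process the nodes outside $Z$: first selectors, then middle nodes, then bottom nodes. Each looks at its active table in $y$.
\begin{itemize}
\item If the table is not empty, the node takes a uniformly random value among those whose atoms are on. It records the off-moves at all other atoms of the table that are on.
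\item If the table is empty, the node takes the value given by its seed and records the on-move.
\end{itemize}
Let $x$ be the result of applying all recorded moves to $y$. Let $T$ be the set of moves recorded by nodes outside $A$.
\item Abort if $|Z_0|>ne^{-t/40}$ or $A\cap Z\ne\emptyset$. Otherwise apply to $y$ only the moves recorded by nodes in $A$. Then overwrite the chosen atom of $a$ with a fresh uniformly random string other than all ones. Call the result $y'$, and put $x'=(y')^T$, using the seed $\phi$.
\end{enumerate}
\dotfill
\end{figure}

Consider the experiment in Figure~\ref{fig:experiment}. Four properties follow directly from its description.
\begin{itemize}
\item[(E1)] We have $h(x)=1$, and $x'$ differs from $x$ only on the chosen atom of $a$.
\item[(E2)] The node $a$ is independent of $y$, the assignment and $x$, taken together. Indeed, for each $a$, the parts of $\psi$ and $\phi$ that are in use form a seed independent of $y$.
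\item[(E3)] The seed $\phi$ is independent of $y'$ and the event of aborting, taken together. This is because $A$ is closed under taking parents.
\item[(E4)] The input $y$ has density at most $1/\mu(h)$. Indeed, the data retained in Step 1 partition the inputs with feasible selectors into subcubes, and $y$ is uniform on the subcube containing $z$.
\end{itemize}

Put $P=\lfloor n/\lambda^{28}\rfloor$. Call a selector \textbf{free} if it is loose in $y$ and lies outside $Z\cup A$.

\begin{claim}\label{claim:closure}
The experiment aborts with probability $o(1)$. If it does not abort, then $|Z\cup A|\le P$, and every inner node outside $Z\cup A$ has at least $t/32$ free parents of each type.
\end{claim}

\begin{proof}
Condition a uniform input on all selectors being feasible. The numbers of atoms that are on in the selectors' tables are independent. By \eqref{eq:tight} and Fact~\ref{fact:chernoff}, a given inner node lies in $Z_0$ with probability at most $2e^{-t/32}$. This event is non-increasing in those numbers, while the conditional probability that $h=1$ is non-decreasing in them. By Fact~\ref{fact:harris}, the same bound holds for $z$. Markov's inequality gives $|Z_0|\le ne^{-t/40}$ with probability $1-o(1)$. Assume this from now on.

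Define the \emph{overlap} of a set $I$ of inner nodes as $2t|I|$ minus the number of selectors that are parents of nodes in $I$. By (G1), it is at most $2\lambda^{-2}t|I|$ when $|I|\le J_1$. Adding a node to $I$ increases the overlap by the number of its selector parents that were already parents of nodes in $I$.

Let $I$ be the set of inner nodes of $Z$ during its construction. A node that triggers a step is not in $Z_0$, so at least $t/16$ of its selector parents are already in $Z$. Each step therefore increases the overlap of $I$ by at least $t/16$. Suppose there were $k=|Z_0|+1$ steps. After them we would have $|I|\le2k(\lambda+1)\le J_1$, and hence
\[
kt/16\le4\lambda^{-2}(\lambda+1)kt,
\]
which is false. So there are at most $|Z_0|$ steps, and
\[
|Z|\le2|Z_0|(\lambda+1)(2t+1)\le ne^{-t/50}.
\]
Thus $|Z\cup A|\le P$. By (G3), at most $3c_1^4|Z|=o(n)$ choices of $a$ give $A\cap Z\ne\emptyset$.

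Finally, let $v\notin Z\cup A$ be an inner node. It has at least $t/16$ loose parents of each type outside $Z$. The set consisting of $v$ and the $\lambda+1$ inner nodes of $A$ has overlap at most $2\lambda^{-2}t(\lambda+2)\le t/32$. So at most $t/32$ selector parents of $v$ lie in $A$.
\end{proof}

\begin{claim}\label{claim:density}
The input $y'$ has density at most $D=n^{-2/3}/\mu(h)$. Consequently $M\to\infty$ and $D/M=o(1)$.
\end{claim}

\begin{proof}
Fix $a$. When the experiment does not abort, $y'$ is obtained from $y$ by a randomized procedure that processes only the nodes of $A$ and does not refer to $Z$. Apply this procedure to a uniform input, and discard the run if some selector in $A$ is not feasible. By symmetry among the atoms of a table, it has the following effect.
\begin{itemize}
\item The table of each selector in $A$ becomes a uniformly random tight table. By \eqref{eq:tight}, this contributes a factor $\Pr[\text{feasible}]/\Pr[\text{tight}]\le2$ to the density.
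\item The active table of each middle node in $A$ becomes a uniformly random table with exactly one atom on. The active table of $a$ becomes a uniformly random empty table. Each contributes a factor of at most $e^{2\lambda}$.
\item All other tables remain uniform and independent.
\end{itemize}
The output determines which tables of $A$ were active. So its density is at most
\[
2^{2t(\lambda+1)}e^{2\lambda(\lambda+1)}=2^{O(\lambda^9)}\le n^{1/3}.
\]
By (E4), $y'$ has density at most $n^{1/3}/\mu(h)$ conditional on $a$.

We gain another factor of $n$ because $y'$ determines $a$. Call a bottom node \emph{blocked} if all its selector ancestors are tight, the resulting active tables of its middle parents each have exactly one atom on, and its own resulting active table is empty. In $y'$ the node $a$ is blocked. A bottom node outside $Z\cup A$ has a free parent, so it is not blocked. A bottom node in $Z$ is not blocked either, because the chosen atoms from Step 2 are still on. So $a$ is the only blocked node, which proves the density bound.

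The experiment aborts with probability $o(1)$, so $D\ge1-o(1)$. Since $M=\lfloor n^{1/3}D\rfloor$, the remaining statements follow.
\end{proof}

We now show that $T$ is well spread. For a set $S$ of moves, let $j$ be the number of inner tables in which $S$ has a move. Let $j'$ be the number of bottom tables in which it has an off-move. Put $\omega(S)=0$ if $S$ has more than $P$ on-moves. Otherwise put
\begin{equation}\label{eq:omega}
\omega(S)=\begin{cases}
n^{-2j}&\text{if }j\le J_1,\\
2^{-tj}&\text{if }J_1<j\le J_2,\\
2^{-J_2}\,(\lambda/2)^{2P-\lambda\min(j',J_3)/2}&\text{if }j>J_2.
\end{cases}
\end{equation}
Let $\mathcal E$ be the event that at most $P$ of the inner tables examined in Step 4 are poor in $y$. Each of these tables is uniformly random when it is examined, and there are at most $2n$ of them. By Markov's inequality, $\Pr[\mathcal E]=1-o(1)$.

\begin{claim}\label{claim:spread}
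Condition on $y$, $a$, both seeds, the values of the nodes in $A$, and $y'$, in a run that does not abort. Then for every set $S$ of moves, the conditional probability that $\mathcal E$ holds and $S\subseteq T$ is at most $\omega(S)$.
\end{claim}

\begin{proof}
Since $A$ is closed under taking parents, the nodes outside $Z\cup A$ still choose their values as in Step 4. On $\mathcal E$ the set $T$ has at most $P$ on-moves, so we may assume the same of $S$. We may also assume that the $j$ inner tables of $S$ belong to distinct nodes outside $Z\cup A$, as otherwise $S\not\subseteq T$. For $S\subseteq T$ to hold, all these tables must be active. This prescribes the values of the parents of those $j$ nodes.

If $j\le J_i$, then Claim~\ref{claim:closure} and (G1) show that these nodes have at least
\[
tj/32-\lambda^{-2}tj\ge tj/64
\]
free parents of type $i$. Each of them chooses independently and uniformly among more than $c_i$ values. So the probability is at most $c_i^{-tj/64}$. Since $c_1^{t/64}\ge n^2$ and $c_2^{t/64}\ge2^t$, this gives the first two cases of \eqref{eq:omega}.

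Now let $j>J_2$. Applying the same argument to $J_2$ of the nodes, the selectors take the prescribed values with probability at most $2^{-J_2}$. Fix the values of all selectors. This determines the active middle tables. If more than $P$ of those outside $Z$ are poor, then $\mathcal E$ fails, so assume otherwise.

By (G2), the values of at least $\lambda\min(j',J_3)/2$ middle nodes are prescribed. At most $P$ of these nodes lie in $Z\cup A$, and at most $P$ others have a poor active table. The rest choose independently and uniformly among at least $\lambda/2$ values each. This gives the third case.
\end{proof}

\begin{claim}\label{claim:sum}
Uniformly over all terms $Q$ of width at most $W$ on the variables of $f$,
\[
\sum_{S\subseteq\mathcal M(Q)}\omega(S)\theta(S)\le1+o(1).
\]
\end{claim}
\begin{proof}
The calculation is given in Subsection~\ref{app:sum} of Appendix A.
\end{proof}

\subsection{Proof of Claim~\ref{claim:main}}\label{sec:proofmain}

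Run the experiment in a uniformly random one of the $M$ copies of $h$. Fill the other copies with independent uniform bits, and extend the seeds to them independently. This turns $y,x,y',x'$ into inputs $Y,X,Y',X'$ of $f$, which agree on the other copies. By (E1) we have $f(X)=1$, and so $g(X)=1$. Let $g_0$ consist of the terms of $g$ that have width at most $W$.

\paragraph{Wide terms are rarely satisfied.}
Let $Q$ be a term with $k$ literals. If $X$ satisfies $Q$, then so does $Y^S$, where $S$ consists of the recorded moves that lie in $\mathcal M(Q)$. Here we use the combined seed from (E2). By (E4) and Lemma~\ref{lemma:main}(1),
\[
\Pr[Q(X)=1]\le\frac{2^{-k}}{\mu(h)}\sum_{S\subseteq\mathcal M(Q)}\theta(S)
\le\frac{2^{-k}}{\mu(h)}\Big(\frac43\Big)^k\Big(1+\frac1\lambda\Big)^k\le2^{(b+3)n}\Big(\frac34\Big)^k.
\]
So $X$ satisfies a term of $g$ of width more than $W$ with probability at most $\lambda^{3n}(3/4)^W$. This is $o(1)$ if $2^b\ge\log^2\lambda$. Under either hypothesis of the claim, therefore, $g_0(X)=1$ with probability $1-o(1)$.

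\paragraph{Narrow terms ignore most bottom nodes.}
Condition on the copy, on $z$, and on the values of all selectors and middle nodes. The active tables of the bottom nodes outside $Z$ are fresh. By symmetry, the values of these nodes are independent and uniform among $\lambda2^b$ possibilities.

For a fixed term of $g_0$, count the bottom nodes outside $Z$ whose chosen atom the term meets. This is a sum of independent indicators with mean at most $W/(\lambda2^b)\le n/\lambda$. By Fact~\ref{fact:chernoff}, the probability that the count reaches $\gamma n$ for some term of $g_0$ is at most
\[
\lambda^{\gamma n/2}\Big(\frac e{\gamma\lambda}\Big)^{\gamma n}=o(1).
\]
Consider the first term of $g_0$ that $X$ satisfies. By (E2) and Claim~\ref{claim:closure}, it meets the chosen atom of $a$ with probability at most $\gamma+o(1)$. If it does not meet that atom, then $X'$ satisfies it too, by (E1). Hence
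\begin{equation}\label{eq:success}
\Pr[\text{no abort, }\mathcal E\text{ holds, and }g_0(X')=1]\ge1-\gamma-o(1).
\end{equation}

\paragraph{From repairs to acceptance.}
On the event in \eqref{eq:success}, the set $T$ is a repair of $Y'$ for $g_0$. It therefore contains a member of $\mathcal R_{g_0}(Y',\phi)$. For an input $u$ of $f$, define
\[
\Psi(u)=\E_\phi\min\Big(1,\sum_{S\in\mathcal R_{g_0}(u,\phi)}\omega(S)\Big).
\]
By Claim~\ref{claim:spread}, a union bound and (E3), the probability in \eqref{eq:success} is at most $\E[\mathbf 1_{\text{no abort}}\Psi(Y')]$.

Let $\rho(v)=\Pr[y'=v]/\mu(v)$ be the density of $y'$. The density of $Y'$ at $u=(u^1,\dots,u^M)$ is $\frac1M\sum_i\rho(u^i)$. For uniform $u$, this has mean at most $1$ and variance at most $D/M$, by Claim~\ref{claim:density}. Since $0\le\Psi\le1$,
\[
\E[\mathbf 1_{\text{no abort}}\Psi(Y')]\le\E_{u\text{ uniform}}[\Psi(u)]+\sqrt{D/M}\le(1+o(1))\mu(g_0)+o(1).
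\]
The last step uses Lemma~\ref{lemma:main}(2) and Claim~\ref{claim:sum}. Comparing with \eqref{eq:success}, we get $\mu(g)\ge\mu(g_0)\ge1-\gamma-o(1)$. \qed

\section{A lower bound for monotone upper approximators}

We turn to the second theorem. The notation of this section is independent of the previous one.

\thmMonotone*

\begin{proof}
Let $\ell$ be the largest integer with $3\ell^{22}\le w$. Put
\[
k=\lfloor\ell^{1/4}\rfloor,\qquad c=\lfloor\ell/2-2\sqrt{\ell\ln\ell}\rfloor,\qquad \delta=\ell^{-18},\qquad m=\ell^{20},\qquad \Gamma=\mathbb Z_\ell^{2k}.
\]
Call a subset of $[\ell]$ \textbf{large} if it has at least $c+\sqrt\ell$ elements. Subsection~\ref{app:coloring} of Appendix A provides a coloring of the $c$-subsets of $[\ell]$ by elements of $\Gamma$ such that:
\begin{itemize}
\item[(B)] Among the $c$-subsets of any large set, each color has frequency between $(1-\ell^{-2})/|\Gamma|$ and $(1+\ell^{-2})/|\Gamma|$.
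\end{itemize}

\paragraph{The basic function.}
There are $\ell$ \textbf{row blocks} and $\ell$ \textbf{column blocks}, both indexed by $\mathbb Z_\ell$. Each block has $\ell$ variables, which we identify with $[\ell]$. There are also $2k$ \textbf{arrays}. Array $i$ consists of the variables $z_{i,\alpha,\beta}$ with $\alpha,\beta\in\mathbb Z_\ell$.

A \textbf{frame} $F$ consists of the following data.
\begin{itemize}
\item A set $I\subseteq[2k]$ of size $k$, and vectors $u,v\in\Gamma$. Let $d\in\Gamma$ be $0$ on $I$ and $1$ outside $I$.
\item For each $j\in\mathbb Z_\ell$, a $c$-subset of row block $j$ with color $u+jd$, and a $c$-subset of column block $j$ with color $v+jd$.
\end{itemize}
The \textbf{anchors} of $F$ are the $k$ variables $z_{i,u_i,v_i}$ with $i\in I$. For $a=(j,j')\in\mathbb Z_\ell^2$, \textbf{part} $a$ of $F$ is
\[
\{z_{i,\,u_i+j,\,v_i+j'}:i\notin I\}.
\]
The $\ell^2$ parts have size $k$. They are disjoint from each other and from the anchors. The key property is that two colors determine the union of the anchors and a part. If the subsets in row block $j$ and column block $j'$ have colors $\alpha$ and $\beta$, then
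\begin{equation}\label{eq:list}
\text{anchors}\ \cup\ \text{part }(j,j')\;=\;L(\alpha,\beta):=\{z_{i,\alpha_i,\beta_i}:i\in[2k]\}.
\end{equation}

A \textbf{transversal} $\tau$ of $F$ picks one variable $\tau_a$ from each part $a$. The term $Q(F,\tau)$ consists of the $2\ell$ subsets of the blocks, the anchors, and the transversal. Let $h$ be the OR of all these terms. It has width $2\ell c+k+\ell^2\le3\ell^2$.

Let $H$ be the AND of $m$ copies of $h$ on disjoint sets of variables. It is a monotone DNF of width $3\ell^{22}\le w$. We prove the next claim in Subsection~\ref{sec:proofgap}.

\begin{claim}\label{claim:gap}
We have $\mu(H)\le e^{-\ell^2}$. Every monotone DNF $G\ge H$ of size at most $s=\frac18k^{m\ell^2/8}$ has $\mu(G)\ge\frac12\ell^2\mu(H)$.
\end{claim}

Let $f$ be the OR of $M=\lfloor1/(\ell\mu(H))\rfloor$ copies of $H$ on disjoint sets of variables. Then $\mu(f)\le1/\ell$. Since $M\le2^w$, the number of variables is at most $4^w$.

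Let $g\ge f$ be a monotone DNF of size at most $s$. Setting all variables outside the $i$th copy of $H$ to zero gives a monotone DNF $G_i\ge H$ of size at most $s$. By monotonicity $g\ge G_1\vee\dots\vee G_M$, and the $G_i$ depend on disjoint variables. So
\[
1-\mu(g)\le\exp\big(-\tfrac12M\ell^2\mu(H)\big)\le e^{-\ell/4}.
\]
Finally, $m\ell^2=\Theta(w)$ and $k=w^{\Omega(1)}$, so $s=w^{\Omega(w)}$.
\end{proof}

\subsection{Main lemma}

Let $\pi$ be the following distribution on pairs $(F,\tau)$. Choose $I,u,v$ uniformly. In each block, choose a uniform $c$-subset of the required color. Then choose a uniform transversal. The lemma says that a term drawn from $\pi$ can be found in a typical input. With one variable removed, it can also be found in a noticeable fraction of inputs that $h$ rejects.

\begin{lemma}\label{lemma:samplers}
There are two randomized procedures, each of which reads an input $y$ of $h$ and may fail, that behave as follows when $y$ is uniform.
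\begin{enumerate}
\item The first outputs each pair $(F,\tau)$ with probability exactly $\pi(F,\tau)/2$. Whenever it does, $y\supseteq Q(F,\tau)$.
\item The second outputs each triple $(F,\tau,a)$, where $a\in\mathbb Z_\ell^2$, with probability exactly $\delta\,\pi(F,\tau)/\ell^2$. Whenever it does, $h(y)=0$ and $y\supseteq Q(F,\tau)\setminus\{\tau_a\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to achieve at least the stated probabilities, since a procedure can discard an output with a suitable probability. We use two subroutines.

\emph{Reading a set of variables} returns a uniformly random variable of the set that equals $1$, and fails if there is none. For a set of size $r$, each variable is returned with probability $(1-2^{-r})/r$.

\emph{Reading a block with color $\alpha$} fails unless the set of ones in the block is large. Otherwise it returns a uniformly random $c$-subset of the ones that has color $\alpha$. By Hoeffding's inequality, it fails with probability at most $\ell^{-2}$. By (B), a given subset of color $\alpha$ is returned with probability at least
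\[
\frac{|\Gamma|}{1+\ell^{-2}}\sum_{B}\frac{2^{-\ell}}{\binom{|B|}c}\;\ge\;\frac{1-\ell^{-2}}{1+\ell^{-2}}\cdot\frac{|\Gamma|}{\binom\ell c},
\]
where $B$ ranges over the large sets containing it. The inequality holds because a random $c$-subset of a random large set is uniform. By (B) applied to $[\ell]$, the uniform distribution on the subsets of color $\alpha$ gives each of them probability at most
\begin{equation}\label{eq:colorprob}
\frac1{1-\ell^{-2}}\cdot\frac{|\Gamma|}{\binom\ell c}.
\end{equation}
So each subset is returned with at least $1-3\ell^{-2}$ times its probability under that distribution.

\medskip
(1) Choose $I$ uniformly, and choose $u_i,v_i$ uniformly for $i\notin I$. For $i\in I$, obtain $(u_i,v_i)$ by reading array $i$. Read every block with its required color, and obtain $\tau$ by reading every part. The sets of variables that are read are disjoint. So $(F,\tau)$ is output with probability at least
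\[
(1-2^{-\ell^2})^k\,(1-3\ell^{-2})^{2\ell}\,(1-2^{-k})^{\ell^2}\,\pi(F,\tau)=(1-o(1))\,\pi(F,\tau).
\]

(2) Choose $a=(j,j')$ uniformly. Fail unless row block $j$ and column block $j'$ each contain exactly $c$ ones. Take these two sets of ones as the subsets for the two blocks, and let $\alpha,\beta$ be their colors. Fail unless exactly $k$ variables of $L(\alpha,\beta)$ equal $1$, and let $I$ be the set of their array indices. This determines $d$. Put $u=\alpha-jd$ and $v=\beta-j'd$. Read all the other blocks and all the other parts. Choose $\tau_a$ uniformly from part $a$.

By construction $y\supseteq Q(F,\tau)\setminus\{\tau_a\}$. Suppose $y$ contained a term of $h$. Its frame would have to use the same subsets in row block $j$ and column block $j'$. By \eqref{eq:list}, the term would then contain $k+1$ variables of $L(\alpha,\beta)$, whereas $y$ contains only $k$. Hence $h(y)=0$.

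Now fix $(F,\tau,a)$. The procedure picks $a$ with probability $\ell^{-2}$. It then finds the two required subsets and the required $I$, and hence the required $u$ and $v$, with probability $4^{-\ell}4^{-k}$. By \eqref{eq:colorprob}, the same data have probability at most $(1+o(1))\binom{2k}k^{-1}\binom\ell c^{-2}$ under $\pi$. The remaining reads involve other variables and lose only a factor $1-o(1)$, as in (1). By Stirling's formula,
\[
\left(\binom\ell c2^{-\ell}\right)^2\binom{2k}k4^{-k}=\Theta(\ell^{-17}k^{-1/2}),
\]
which exceeds $2\delta$ for large $\ell$. This gives the required probability.
\end{proof}

\subsection{Proof of Claim~\ref{claim:gap}}\label{sec:proofgap}

By Lemma~\ref{lemma:samplers}(2) we have $\mu(h)\le1-\delta$, so $\mu(H)\le e^{-m\delta}=e^{-\ell^2}$.

Draw $y^1,\dots,y^m$ independently and uniformly from $h^{-1}(1)$, and run the first procedure on each. Call copy $i$ \textbf{good} if the procedure outputs a pair $(F^i,\tau^i)$. This happens with probability $1/(2\mu(h))\ge1/2$, and the pair then has distribution $\pi$. Let $x^i=Q(F^i,\tau^i)$ for good copies, and let $x^i=y^i$ for the others. Then $x^i\subseteq y^i$. The input $x=(x^1,\dots,x^m)$ satisfies $H$, and hence $G$.

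Call $(i,a)$ \textbf{needed} if copy $i$ is good and $G$ rejects $x\setminus\{\tau^i_a\}$. Every term of $G$ that $x$ satisfies contains $\tau^i_a$ for all needed pairs $(i,a)$.

Condition on the set of good copies and on their frames. The transversals are then independent and uniform. A term with $r$ variables in the parts of these frames is therefore satisfied by $x$ with probability at most $k^{-r}$. So the probability that at least $m\ell^2/8$ pairs are needed is at most $s\,k^{-m\ell^2/8}=1/8$.

It follows that a uniformly random pair $(i,a)$ is needed with probability at most $1/4$. Conditional on copy $i$ being good, it is needed with probability at most $1/2$. Since $G$ is monotone, we conclude that
\begin{equation}\label{eq:half}
\Pr\Big[G\big(y^1,\dots,y^{i-1},\;Q(F,\tau)\setminus\{\tau_a\},\;y^{i+1},\dots,y^m\big)=1\Big]\ge\frac12.
\end{equation}
Here $i$ and $a$ are uniform, $(F,\tau)$ has distribution $\pi$, the other copies are uniform in $h^{-1}(1)$, and all of these are independent.

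Now take a uniform input of $H$. Let $E_i$ be the event that $G$ accepts it, that $h$ rejects copy $i$, and that $h$ accepts all other copies. These events are disjoint. Run the second procedure on copy $i$. By Lemma~\ref{lemma:samplers}(2) and monotonicity, $\Pr[E_i]$ is at least $\delta\mu(h)^{m-1}$ times the probability in \eqref{eq:half} conditional on $i$. Summing over $i$,
\[
\mu(G)\ge\sum_{i=1}^m\Pr[E_i]\ge\tfrac12m\delta\,\mu(h)^{m-1}\ge\tfrac12\ell^2\mu(H).
\]
This proves the claim. \qed

\begin{thebibliography}{99}

\bibitem{ALWZ} R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194(3), 2021.

\bibitem{BHST} E. Blais, J. H{\aa}stad, R. A. Servedio and L.-Y. Tan. On DNF approximators for monotone Boolean functions. In \emph{ICALP}, pages 235--246, 2014.

\bibitem{Bop} R. B. Boppana. The average sensitivity of bounded-depth circuits. \emph{Information Processing Letters} 63(5), 1997.

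\bibitem{GMR} P. Gopalan, R. Meka and O. Reingold. DNF sparsification and a faster deterministic counting algorithm. \emph{Computational Complexity} 22(2), 2013.

\bibitem{LSZ} S. Lovett, N. Solomon and J. Zhang. From DNF compression to sunflower theorems via regularity. In \emph{CCC}, 2019.

\bibitem{LWZ} S. Lovett, K. Wu and J. Zhang. Decision list compression by mild random restrictions. In \emph{STOC}, 2020.

\bibitem{LZ} S. Lovett and J. Zhang. DNF sparsification beyond sunflowers. In \emph{STOC}, 2019.

\bibitem{OW} R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. In \emph{ICALP}, 2007.

\bibitem{PP} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{Journal of the American Mathematical Society} 37(1), 2024.

\bibitem{Ros} B. Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM Journal on Computing} 43(1), 2014.

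\bibitem{RV} R. Rubinfeld and A. Vasilyan. Monotone probability distributions over the Boolean cube can be learned with sublinear samples. In \emph{ITCS}, pages 28:1--28:34, 2020. arXiv:2002.03415.

\bibitem{Weg} I. Wegener. The critical complexity of all (monotone) Boolean functions and monotone graph properties. \emph{Information and Control} 67, 1985.

\end{thebibliography}

\section{Appendix A}

\subsection{Choosing the parents}\label{app:graphs}

Each of the three parent relations is built in the same way. There are at most $2n$ children. Split the potential parents into $r$ groups of size $K$, and let each child pick one parent from each group, uniformly and independently. The parameters are
\begin{align*}
\text{for (G1):}&\quad r=t,& K&=\lfloor n/(2\lambda^{18}c_i)\rfloor,& \eta&=\lambda^{-2},& J&=J_i;\\
\text{for (G2):}&\quad r=\lambda,& K&=\lfloor n/(\lambda b')\rfloor,& \eta&=1/2,& J&=J_3.
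\end{align*}
In each case $J\le\eta K/(2e)$.

Fix $j\le J$ children and reveal their $rj$ picks one by one. Each pick repeats an earlier one with conditional probability at most $j/K$. So the number of repeats is stochastically dominated by a binomial variable with mean $rj^2/K$. By Fact~\ref{fact:chernoff}, it reaches $\eta rj$ with probability at most
\[
\Big(\frac{ej}{\eta K}\Big)^{\eta rj}\le\Big(\frac j{2J}\Big)^{\eta rj}.
\]
The probability that some set of at most $J$ children has too few parents is therefore at most
\[
\sum_{j=1}^J\left(\frac{2en}j\Big(\frac j{2J}\Big)^{\eta r}\right)^j\le\sum_{j\ge1}\Big(\frac{2en}J\,2^{-\eta r}\Big)^j.
\]
For (G1) we have $n/J=2^{O(\lambda^3)}$ and $\eta r=\lambda^6$. For (G2) we have $n/J=O(\lambda\log\lambda)$ and $\eta r=\lambda/2$. In both cases the sum is $o(1)$.

The expected number of children of a node is at most $2n/K\le\lambda^{19}c_1$. By Fact~\ref{fact:chernoff}, it exceeds $c_1^2$ with probability at most $2^{-c_1^2}=o(1/n)$. Hence (G1), (G2) and (G3) hold together with probability $1-o(1)$.

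\subsection{Proof of Claim~\ref{claim:sum}}\label{app:sum}

The term $Q$ meets at most $W$ atoms and at most $W$ tables, and $W\le\lambda n$.

The function $\omega$ does not depend on moves at selectors. Each such move has weight at most $2/n^2$. Together they contribute a factor of at most $(1+2/n^2)^W=1+o(1)$. From now on we consider only moves in inner tables.

For one inner table, the sum of $\theta(S)$ over all sets $S$ of moves in that table is at most
\[
(1+1/\lambda)\,e^{4\lambda/3}\le R:=e^{2\lambda}.
\]
So the sets $S\subseteq\mathcal M(Q)$ that involve exactly $j$ tables have total weight at most $\binom WjR^j$. We split the sum according to $j$.

\paragraph{The range $j\le J_1$.} The empty set contributes $1$. The other sets contribute at most $\sum_{j\ge1}(WR/n^2)^j=o(1)$.

\paragraph{The range $J_1<j\le J_2$.} These sets contribute at most $\sum_{j\ge1}(eWR\,2^{-t}/J_1)^j$. This is $o(1)$, because $WR/J_1=2^{O(\lambda^3)}$ and $t=\lambda^8$.

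\paragraph{The range $j>J_2$.} We bound the contribution by summing the third expression in \eqref{eq:omega}, times $\theta(S)$, over all sets with at most $P$ on-moves. The sum factors over three kinds of moves.
\begin{itemize}
\item On-moves have weight at most $1$, so they contribute at most $\sum_{i\le P}\binom Wi\le(eW/P)^P$.
\item Off-moves in middle tables contribute at most $(1+2\lambda^{-30})^W\le\exp(2n/\lambda^{29})$.
\item For off-moves in bottom tables we include the factor $(\lambda/2)^{-\lambda\min(j',J_3)/2}$. Separating $j'\le J_3$ from $j'>J_3$, they contribute at most
\[
\Big(1+R(\lambda/2)^{-\lambda/2}\Big)^W+(\lambda/2)^{-\lambda J_3/2}\big(1+2^{1-b}\big)^W.
\]
The first summand is at most $\exp(We^{-\lambda})$. The second is at most $1$, because $2^{1-b}W\le n/1500$, while
\[
\frac{\lambda J_3}2\ln\frac\lambda2=(1+o(1))\frac{n\ln2}{720}\ge\frac n{1100}.
\]
\end{itemize}
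These three factors, and the factor $(\lambda/2)^{2P}$, are each at most $\exp(O(n\log\lambda/\lambda^{28}))$. The remaining factor is $2^{-J_2}$, where $J_2=\lfloor n/\lambda^{22}\rfloor$. So this range contributes $o(1)$, and the whole sum is at most $1+o(1)$. \qed

\subsection{Choosing the coloring}\label{app:coloring}

Color the $c$-subsets of $[\ell]$ uniformly and independently. A large set has at least $\binom{c+\lceil\sqrt\ell\rceil}{c}\ge2^{\sqrt\ell}$ subsets of size $c$, whereas $|\Gamma|=\ell^{2k}\le2^{\sqrt\ell/2}$. By Fact~\ref{fact:chernoff}, property (B) fails for a given large set and a given color with probability at most $2\exp(-\ell^{-4}2^{\sqrt\ell/2}/3)$. There are at most $2^\ell|\Gamma|$ such pairs, so (B) holds with probability $1-o(1)$.

\end{document}
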